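\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\exn}{\mathbb{E}\,}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\og}{\overline{g}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On cluster size distributions of exceedances for stationary sequences with prescribed mixing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Borovkov and Novak showed that each distribution $G$ on $\N$ is the compounding law of
the limiting process of exceedances for some stationary sequence. We study how weakly
dependent that sequence can be. For a non-increasing sequence $r_m\ge0$, every $G$ can be
obtained with maximal correlation coefficients $\rho(m)\le r_m$ if and only if
$\sum r_m/m=\infty$. The $\beta$-mixing coefficients can then also be kept below any given
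positive sequence. When $\sum\rho(m)/m<\infty$, the heaviest possible tail of $G$ is
$k^{-(1+o(1))\log_2\ln k}$. We also characterize the laws $G$ that occur under
polynomial $\rho$-mixing, exponential $\rho$-mixing, $\varphi$-mixing and $\psi$-mixing.
\end{abstract}

\bigskip

Given a strictly stationary real sequence $X=\{X_k\}_{k\in\Z}$ and levels $\{u_n\}$, the
exceedances are counted by the point processes
\begin{equation}
N_n(A):=\#\{k\ge1:\ k/n\in A,\ X_k>u_n\},\qquad A\in\mathcal{B}(\mathbb{R}_+).
\label{PP}
\end{equation}
Under mild mixing conditions their limits are compound Poisson (see~\cite{HHL}). Let
$G=\{g_k\}_{k\ge1}$ be a distribution on $\N$, and write
\[
\zeta\sim G,\qquad \mu:=\exn\zeta,\qquad \og_k:=\pr(\zeta\ge k).
\]
We say that $X$ {\em realizes\/} $G$ if, for some $\{u_n\}$, the processes~\eqref{PP}
converge in distribution, in the vague topology, to a compound Poisson process with some
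rate $\lambda\in(0,\infty)$ and compounding law~$G$.

Borovkov and Novak~\cite{BN} proved that every $G$ is realized by a regenerative
sequence. Earlier, Mori had determined the possible joint limit laws of the two largest
terms of a strongly mixing sequence~\cite{Mo76} and described the limits of the associated
planar point processes~\cite{Mo77}. Maxima of $\varphi$-mixing sequences were treated
in~\cite{OB}, and the relations that stationarity imposes on cluster sizes can be found
in~\cite{JS}.

The question addressed in this note is the following: {\em How close to independence can a
sequence realizing a given $G$ be?} We measure dependence by the usual coefficients (see
e.g.~\cite{Br05}). Call $\{X_k\}_{k\le0}$ the past and $\{X_k\}_{k\ge m}$ the future,
$m\ge1$. Then $\beta(m)$ is the total variation distance (supremum over events) between
their joint law and the product of their laws, and
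\begin{gather*}
\rho(m):=\sup|{\rm Corr}(\xi,\eta)|,\qquad
\varphi(m):=\sup|\pr(B\,|\,A)-\pr(B)|,\\
\psi(m):=\sup\Bigl|\frac{\pr(A\cap B)}{\pr(A)\pr(B)}-1\Bigr|.
\end{gather*}
Here $\xi\in L^2$ and $A$ are determined by the past, and $\eta\in L^2$ and $B$ by the
future. The sequence is $\rho$-mixing if $\rho(m)\to0$, and similarly for the other
coefficients.

Our main result strengthens the theorem of~\cite{BN} as far as is possible in terms of
$\rho$ and~$\beta$.

\begin{theorem}
Let $r_1\ge r_2\ge\dots\ge0$ and $b_m\ge0$, $m\ge1$. The following are equivalent.

{\rm (i)} Every distribution $G$ on $\N$ is realized by a stationary sequence with
$\rho(m)\le r_m$ and $\beta(m)\le b_m$ for all $m\ge1$.

{\rm (ii)} $\sum_m r_m/m=\infty$, and $b_m>0$ for all $m\ge1$.
\end{theorem}

In particular, any cluster size law, even one with $\mu=\infty$, occurs in a
$\rho$-mixing sequence whose entire past and entire future have maximal correlation
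$\rho(1)$ as small as we please. The dividing line is the condition
\begin{equation}
\sum_{m\ge1}\frac{\rho(m)}m<\infty,\qquad\mbox{equivalently,}\qquad
\sum_{j\ge0}\rho(2^j)<\infty,
\label{Ib}
\end{equation}
which Ibragimov~\cite{Ib} introduced for the central limit theorem (see~\cite{Br87} for
its sharpness there, and~\cite{Sh} for moment inequalities under related conditions).
Under~\eqref{Ib} the tail of $G$ obeys a universal bound.

\begin{theorem}
If a stationary sequence satisfying~\eqref{Ib} realizes $G$, then, for some $c<\infty$,
\[
\og_k\le k^{\,c-\log_2\ln k},\qquad k\ge2.
\]
On the other hand, there is a stationary sequence satisfying~\eqref{Ib} that realizes a
law with $\og_k=k^{-(1+o(1))\log_2\ln k}$ as $k\to\infty$.
\end{theorem}

Under stronger mixing conditions we can identify the realizable laws exactly. Put
\[
d_m:=\sup_k\frac{\og_{k+m}}{\og_k},\qquad
\Delta_m:=\sup_k\frac{\og_{2k+m-1}}{\og_k},\qquad m\ge1,
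\]
the suprema being taken over all $k\ge1$ with $\og_k>0$.

\begin{theorem}
A distribution $G$ on $\N$ is realized by some stationary sequence

{\rm (a)} with $\rho(m)=O(m^{-c})$ for some $c>0$ iff $\Delta_m=O(m^{-c'})$ for some
$c'>0$;

{\rm (b)} with $\rho(m)=O(e^{-cm})$ for some $c>0$ iff $\Delta_m=O(e^{-c'm})$ for some
$c'>0$;

{\rm (c)} with $\varphi(m)\to0$ iff $d_m\to0$;

{\rm (d)} with $\psi(m)\to0$ iff $G$ has finite support.

\noindent Moreover, every sequence realizing $G$ has $\varphi(m)\ge d_m$ for all $m$. If
$d_m\to0$ then, for each $\varepsilon>0$, there is one for which
$\varphi(m)\le d_m+\varepsilon$ for all $m$ and $\varphi(m)\to0$ exponentially fast.
\end{theorem}

To prove Theorem~1, we scatter clusters according to a Poisson process and let their law
depend on their height, a device used for regenerative sequences in~\cite{Sm}
and~\cite{BN}. The main point is that a cluster will not be a run of consecutive times.
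Each gap inside it will be spread over a great many orders of magnitude. The past may then
reveal that a cluster is under way, but it says very little about when the next exceedance
will come. Hilbert's inequality turns this into a bound on $\rho(m)$, and the divergence of
$\sum r_m/m$ allows the gaps to be finite with high probability.

\medskip
{\em Proof of Theorem~1.} We start with the Poisson construction, a variant of the moving
maxima representation of max-stable processes (cf.~\cite{dH}).

A {\em shape\/} is a finite set $C\subset\Z$ with $\min C=0$. Its span is
$w(C):=1+\max C$. For a random shape $C$ with law $Q$, define a shift-invariant measure on
the finite non-empty subsets of $\Z$ by
\[
\int\Phi(F)\,\nu_Q(dF):=\exn\sum_{z\in\Z}\Phi(C+z),\qquad \Phi\ge0.
\]
For a given $m\ge1$, put $F^-:=F\cap(-\infty,0]$ and $F^+:=F\cap[m,\infty)$. Let $R_Q(m)$
be the least $R\ge0$ such that
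\begin{equation}
\int f(F^-)h(F^+)\,\nu_Q(dF)\le R\,\|f\|\,\|h\|
\label{R}
\end{equation}
for all $f,h\ge0$ with $f(\varnothing)=h(\varnothing)=0$ and finite norms. Here $\|f\|$
and $\|h\|$ are the norms of $f(F^-)$ and $h(F^+)$ in $L^2(\nu_Q)$. By the
Cauchy--Schwarz inequality $R_Q(m)\le1$, and if~\eqref{R} holds with the same $R$ for
several laws, then it holds for their mixtures.

\begin{lemma}
Let $Q_y$, $y>0$, be laws on shapes, measurable in $y$, with expectations $\mathbb{E}_y$.
Assume that the law of $|C|$ under $Q_y$ tends to $G$ as $y\to\infty$, and that
\[
\varepsilon_u:=\int_u^\infty \mathbb{E}_y w(C)\,\frac{dy}{y^2}<\infty,\qquad u>0.
\]
Let $\Pi$ be a Poisson process with intensity $\nu(dy,dF):=y^{-2}dy\,\nu_{Q_y}(dF)$, and
\[
X_k:=\sup\{y:\ (y,F)\in\Pi,\ k\in F\},\qquad k\in\Z.
\]
Then $X$ is stationary, realizes $G$ with $u_n=n$ and $\lambda=1$, and
\begin{equation}
\rho(m)\le\sup_{y>0}R_{Q_y}(m),\qquad
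\beta(m)\le3\int_0^\infty\mathbb{E}_y(w(C)-m)_+\,\frac{dy}{y^2}.
\label{RB}
\end{equation}
\end{lemma}

{\em Proof.} Stationarity follows from the shift invariance of $\nu$, and
\begin{equation}
\pr(X_0\le u)=\exp\Bigl\{-\int_u^\infty\mathbb{E}_y|C|\,\frac{dy}{y^2}\Bigr\},\qquad u>0,
\label{marg}
\end{equation}
so that $0<X_0<\infty$ a.s.

The times at which $X_k>n$ form the union of the sets $F=C+z$ with $y>n$. The roots $z$ of
these sets form a Poisson process on $\Z$ with mean $1/n$ per site. Their shapes are
i.i.d., with law $n\int_n^\infty Q_y\,y^{-2}dy$ and mean span $n\varepsilon_n$. Hence the
point process $N_n':=\sum|C|\,\delta_{z/n}$, the sum being over those with $z\ge1$,
converges to the compound Poisson process with rate one and compounding law $G$.

Fix $T>0$. The mean number of these sets that have $z\le0$ and meet $[1,\infty)$ is at
most $\varepsilon_n$. The mean number of ordered pairs of them in which the first has root
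$z\in[1,nT]$, and the second has its root in the interval $[z,z+w(C))$ spanned by the
first, is at most $T\varepsilon_n$. The sum of the spans of the sets rooted in $[1,nT]$
has mean at most $Tn\varepsilon_n$. Since $\varepsilon_n\to0$, with probability tending to
one the sets meeting $[1,nT]$ are rooted there, are disjoint and have spans $o(n)$. As
$N'_n([0,T])$ is tight, $\int v\,dN_n-\int v\,dN_n'\to0$ in probability for every
continuous $v$ supported in $[0,T]$. Thus $X$ realizes~$G$.

The integral in~\eqref{RB}, call it $\omega$, is the mean number of points of $\Pi$ with
both $F^-$ and $F^+$ non-empty. Deleting these points makes the past and the future
independent. It changes their joint law by at most $\omega$ in total variation, and the
product of their laws by at most $2\omega$. So $\beta(m)\le3\omega$.

For $\rho$ we use the standard Fock space argument; cf.~\cite{CC}, where the maximal
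correlation between the components of a L\'evy process is computed. Let
$H^\pm\subset L^2(\nu)$ be the closed subspace of functions that depend only on
$(y,F^\pm)$ and vanish when $F^\pm=\varnothing$. Put $R:=\sup_yR_{Q_y}(m)\le1$.
By~\eqref{R} and the Cauchy--Schwarz inequality in $y$, the orthogonal projection from
$H^-$ to $H^+$ has norm at most $R$. Its $l$th tensor power therefore has norm at most
$R^l\le R$.

For bounded $f$ vanishing off a set of finite $\nu$-measure, put
\[
e(f):=e^{-\int f\,d\nu}\prod_{x\in\Pi}(1+f(x)),\qquad\mbox{so that}\quad
\exn e(f)=1,\quad \exn e(f)e(h)=e^{\langle f,h\rangle}.
\]
Take finite sums $\xi=\sum_i c_ie(f_i)$ and $\eta=\sum_i c_i'e(h_i)$ with $f_i\in H^-$,
$h_i\in H^+$, and set $\xi_l:=\sum_ic_if_i^{\otimes l}$,
$\eta_l:=\sum_ic'_ih_i^{\otimes l}$. Expanding the exponential gives
${\rm Var}\,\xi=\sum_{l\ge1}\|\xi_l\|^2/l!$, the same for $\eta$, and
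\[
|{\rm Cov}(\xi,\eta)|=\Bigl|\sum_{l\ge1}\frac{\langle\xi_l,\eta_l\rangle}{l!}\Bigr|
\le R\sum_{l\ge1}\frac{\|\xi_l\|\,\|\eta_l\|}{l!}
\le R\sqrt{{\rm Var}\,\xi\ {\rm Var}\,\eta}.
\]
The variables $\xi$ with $-1\le f_i\le0$ form an algebra of bounded functions that
contains the constants and generates the $\sigma$-field of the point process
$\{(y,F^-):(y,F)\in\Pi,\ F^-\ne\varnothing\}$. They are thus dense in the corresponding
$L^2$ space, which contains all square integrable functions of the past. The same applies
to $\eta$ and the future, and so $\rho(m)\le R$. \hfill$\square$

\medskip
Next we build shapes of a prescribed size with small $R_Q$. We need Hilbert's inequality
(see Chapter~IX in~\cite{HLP}): for $x_s,x'_t\ge0$,
\begin{equation}
\sum_{s,t\ge0}\frac{x_sx'_t}{s+t+1}\le
\pi\Bigl(\sum_sx_s^2\Bigr)^{1/2}\Bigl(\sum_t(x'_t)^2\Bigr)^{1/2}.
\label{Hi}
\end{equation}

\begin{lemma}
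Let $1\ge r_1\ge r_2\ge\dots>0$ and $\sum r_m/m=\infty$. For any $k\ge1$ and $\delta>0$
there is a finitely supported law $Q$ on shapes with at most $k$ elements such that
$Q(|C|=k)\ge1-\delta$ and $R_Q(m)\le r_m$ for all $m\ge1$.
\end{lemma}

{\em Proof.} For $k=1$ take $C=\{0\}$. For $k\ge2$ put
\[
a_l:=\frac{r_{kl}}{\pi k^3l}<1,\qquad l\ge1.
\]
These numbers decrease, and $\sum a_l=\infty$ because
$r_{kl}/l\ge\sum_{kl\le m<k(l+1)}r_m/m$. Let $D$ take values in
$\{1,\dots,M\}\cup\{\infty\}$, with $\pr(D=l\,|\,D\ge l)=a_l$ for $l\le M$. Then
$q:=\pr(D=\infty)\to0$ as $M\to\infty$. Writing $p_s:=\pr(D>s)>0$, we have
\begin{equation}
\pr(D=l)\le a_lp_s,\qquad 0\le s<l<\infty.
\label{haz}
\end{equation}

Arrange $k$ points in a row, the gaps $D_1,\dots,D_{k-1}$ between them being independent
copies of $D$, and set $D_0=D_k:=\infty$. The infinite gaps cut the row into pieces, each
of which defines a shape. The mean number of pieces is $1+(k-1)q$. Let $Q$ assign to each
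shape the mean number of pieces of that shape, divided by $1+(k-1)q$. For large $M$,
\[
Q(|C|=k)=\frac{(1-q)^{k-1}}{1+(k-1)q}\ge1-\delta.
\]

In verifying~\eqref{R} we may multiply $\nu_Q$ by $1+(k-1)q$. Integration then amounts to
taking the expected sum over all translates of all pieces. Put
\begin{align*}
A_i&:=\{0,\,-D_{i-1},\,-D_{i-1}-D_{i-2},\dots\}\cap\Z,&
x_{is}&:=\sqrt{p_s}\ \exn f(A_i-s),\\
B_j&:=\{0,\,D_j,\,D_j+D_{j+1},\dots\}\cap\Z,&
x'_{jt}&:=\sqrt{p_t}\ \exn h(B_j+m+t).
\end{align*}
Classify the translates $F$ by the number $i$ in the row and the position $-s$ of the last
point of $F^-$, and by the number $j$ and the position $m+t$ of the first point of $F^+$.
Since $A_i$ is independent of $D_i$, Jensen's inequality gives
\[
\|f\|^2=\sum_{i=1}^k\sum_{s\ge0}\pr(D_i>s)\,\exn f^2(A_i-s)
\ge\sum_{i<k}\sum_{s\ge0}x_{is}^2 .
\]
Likewise, $\|h\|^2\ge\sum_{j>1}\sum_{t\ge0}(x'_{jt})^2$. For $i<j$, the objects $A_i$,
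$(D_i,\dots,D_{j-1})$ and $B_j$ are independent, so the left-hand side of~\eqref{R} equals
\begin{equation}
\sum_{i<j}\,\sum_{s,t\ge0}x_{is}\,x'_{jt}\,\frac{P_{ij}(s,t)}{\sqrt{p_sp_t}},
\label{form}
\end{equation}
where, with $L:=s+t+m$,
\[
P_{ij}(s,t):=\pr(D_i>s,\ D_{j-1}>t,\ D_i+\dots+D_{j-1}=L).
\]

If $j=i+1$, then $P_{ij}(s,t)=\pr(D=L)\le a_L\min(p_s,p_t)$ by~\eqref{haz}. If $j>i+1$,
one of the gaps in the sum must be at least $L/k$. Fix which one, and condition on the
others, so that its value is determined. By~\eqref{haz}, an admissible value has
probability at most $a_{\lceil L/k\rceil}$, with an additional factor $p_s$ if the gap is
$D_i$, or $p_t$ if it is $D_{j-1}$. The constraints on the other gaps supply whichever of
the factors $p_s,p_t$ are missing. Hence
$P_{ij}(s,t)\le ka_{\lceil L/k\rceil}p_sp_t$. In both cases,
\[
\frac{P_{ij}(s,t)}{\sqrt{p_sp_t}}\le ka_{\lceil L/k\rceil}\le\frac{r_L}{\pi kL}
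\le\frac{r_m}{\pi k(s+t+1)}.
\]
By~\eqref{Hi} and the Cauchy--Schwarz inequality, \eqref{form} is at most
\[
\frac{r_m}k\,\sum_{i<k}\Bigl(\sum_sx_{is}^2\Bigr)^{1/2}
\sum_{j>1}\Bigl(\sum_t(x'_{jt})^2\Bigr)^{1/2}\le r_m\|f\|\,\|h\|,
\]
as required. \hfill$\square$

\medskip
Now assume (ii). Replacing $r_m$ with $r_m\wedge1$, we may suppose that $r_1\le1$. For
$l\ge1$, let $Q^{(l)}$ be the mixture over $k$ of the laws from Lemma~2 with $\delta=1/l$,
the weights being $\pr(\zeta\wedge l=k)$. Then $R_{Q^{(l)}}(m)\le r_m$, the law of $|C|$
under $Q^{(l)}$ tends to $G$, and the spans under $Q^{(l)}$ are bounded by an
integer~$w_l$. Choose $0<y_1<y_2<\dots$ so large that
\[
3w_l/y_l\le2^{-l}\min\{1,b_1,\dots,b_{w_l}\}.
\]
Put $Q_y:=Q^{(l)}$ for $y_l<y\le y_{l+1}$, and use the shape $\{0\}$ for $y\le y_1$. As
$\sum w_l/y_l<\infty$, Lemma~1 applies. It yields a sequence realizing $G$ with
\[
\rho(m)\le r_m,\qquad \beta(m)\le3\sum_{l:\,w_l>m}w_l/y_l\le b_m,
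\]
which is (i).

If (ii) fails, then any sequence obeying the bounds in (i) satisfies~\eqref{Ib}; note that
$\beta(m)=0$ implies $\rho(m)=0$. So it is enough to show that~\eqref{Ib} forces
$\mu<\infty$. The next lemma gives more, which will be needed for Theorems~2 and~3. Put
\[
\sigma_m:=\sum_{j\ge0:\ 2^{j+2}>m}\rho(2^j),\qquad \Psi(x):=x\ln x,\quad\Psi(0):=0.
\]

\begin{lemma}
If $X$ realizes $G$ and satisfies~\eqref{Ib}, then $\mu<\infty$ and
\begin{align}
\Delta_m&\le3\sigma_m,&& m\ge1,\label{N1}\\
\exn\Psi((\zeta-2k)_+)&\le6\sigma_1\,\exn(\zeta-k)_+,&& k=0,1,2,\dots\label{N2}
\end{align}
\end{lemma}

{\em Proof.} Let $S:=N_n((0,t])$, $t>0$. As $n\to\infty$, it converges in law to the sum
of a Poisson$(\lambda t)$ number of independent copies of $\zeta$. Hence, for bounded $v$
with $v(0)=0$,
\begin{equation}
\lim_{t\downarrow0}\lim_{n\to\infty}\frac{\exn v(S)}{\lambda t}=\exn v(\zeta).
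\label{Lim}
\end{equation}

For $j\ge0$, let $\mathcal{D}_j$ be the family of pairs of integer intervals
\[
I=[i2^j,(i+1)2^j),\qquad J=[i'2^j,(i'+1)2^j)
\]
with $i'-i\in\{2,3\}$; for $j=0$ we also allow $i'-i=1$. An interval occurs at most three
times in $\mathcal{D}_j$ in each of the two positions, and
\begin{equation}
2^j\le s'-s<2^{j+2}\qquad\mbox{for }\ s\in I,\ s'\in J,\ (I,J)\in\mathcal{D}_j.
\label{dist}
\end{equation}
Every pair of positive integers $s<s'$ lies in one of the products $I\times J$. Indeed,
the numbers $e_j:=\lfloor s'/2^j\rfloor-\lfloor s/2^j\rfloor$ satisfy
$e_{j+1}\ge\lfloor e_j/2\rfloor$, so one can take the first $j$ with $e_j\le3$.
By~\eqref{dist}, the pair lies in at most two of the products.

Fix a finite set $W\subset\N$. Of the $S$ exceedance times in $[1,nt]$, let $A$ consist of
those whose rank counted from the left is in $W$, and $B$ of those whose rank counted from
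the right is in $W$. Then
\[
\exn|A|=\exn|B|=\exn|W\cap[1,S]|=:\kappa .
\]
The set $A\cap I$ is determined by $\{X_s\}_{s\le\max I}$, and $B\cap J$ by
$\{X_s\}_{s\ge\min J}$. Since $\sqrt x\le x$ for integers $x\ge0$, we obtain for
$(I,J)\in\mathcal{D}_j$ that
\[
\exn\sqrt{|A\cap I|\,|B\cap J|}\le\exn|A\cap I|\ \exn|B\cap J|
+\frac{\rho(2^j)}2\bigl(\exn|A\cap I|+\exn|B\cap J|\bigr).
\]
Summation gives
\begin{equation}
\exn V_m\le2\kappa^2+3\sigma_m\kappa,\qquad
V_m:=\sum_{j:\,2^{j+2}>m}\ \sum_{(I,J)\in\mathcal{D}_j}\sqrt{|A\cap I|\,|B\cap J|}.
\label{key}
\end{equation}
By~\eqref{Lim}, $\lim_n\kappa=O(t)$, so the term $2\kappa^2$ disappears when we divide by
$\lambda t$ and pass to the iterated limit.

First take $W=\{k\}$. If $S\ge2k+m-1$, the single point of $B$ is at least $m$ steps to
the right of the single point of $A$, and so $V_m\ge1$ by~\eqref{dist}. Now~\eqref{Lim}
and~\eqref{key} yield $\og_{2k+m-1}\le3\sigma_m\og_k$, which is~\eqref{N1}. Further,
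$\og_{3k}\le\Delta_{k+1}\og_k$ for any $G$, so by the ratio test for $\sum3^i\og_{3^i}$,
\begin{equation}
\Delta_m\to0\quad\mbox{implies}\quad\mu<\infty.
\label{mu}
\end{equation}
This applies here, as $\sigma_m\to0$.

For~\eqref{N2} we use the fact that, for any finite non-empty $F\subset\N$,
\begin{equation}
\Psi(|F|)\le2\sum_{j\ge0}\ \sum_{(I,J)\in\mathcal{D}_j}\sqrt{|F\cap I|\,|F\cap J|}.
\label{Ha}
\end{equation}
This is a weighted form of Hansel's lemma on covering a complete graph by bipartite graphs
(see~\cite{Han,Pi}), and the usual random deletion argument proves it. For each pair
$(I,J)$ with $x:=|F\cap I|>0$ and $x':=|F\cap J|>0$, independently, erase $F\cap J$ with
probability $x/(x+x')$, and erase $F\cap I$ otherwise. At most one point of $F$ survives,
so the survival probabilities $q_s$, $s\in F$, add up to at most one. By Jensen's
inequality,
\[
\Psi(|F|)\le\sum_{s\in F}\ln\frac1{q_s}
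=\sum_{(I,J)}\Bigl[x\ln\Bigl(1+\frac{x'}x\Bigr)+x'\ln\Bigl(1+\frac x{x'}\Bigr)\Bigr],
\]
and~\eqref{Ha} follows from $\ln(1+z)\le\sqrt z$.

Take $W=\{k+1,\dots,M\}$. On the event $\{S\le M\}$ one has $|A\cap B|=(S-2k)_+$, so
that $\Psi((S-2k)_+)\le2V_1$ by~\eqref{Ha}. From~\eqref{Lim} and~\eqref{key},
\[
\exn[\Psi((\zeta-2k)_+);\ \zeta\le M]\le6\sigma_1\,\exn(\zeta-k)_+ .
\]
Letting $M\to\infty$ completes the proof of the lemma, and of Theorem~1.
\hfill$\square$

\medskip
{\em Proof of Theorem~2.} Put $U(k):=\exn(\zeta-k)_+$, $z_i:=\lceil2^{i/2}\rceil$,
$k_1:=0$ and $k_{i+1}:=2k_i+z_i$. We have $\Psi(x)\ge(x-z_i)_+\ln z_i$ for integers
$x\ge0$, and $\ln z_i\ge i/3$. Hence~\eqref{N2} gives
$U(k_{i+1})\le18\sigma_1U(k_i)/i$. As $k_{i+1}=\sum_{l=1}^i2^{i-l}z_l<2^{i+2}$, it follows
that
\[
\og_k\le U(k_{i+1})\le\mu\,\frac{(18\sigma_1)^i}{i!},\qquad 2^{i+2}\le k<2^{i+3},\ \ i\ge1.
\]
Here $i=\log_2k+O(1)$, and so $\ln i!=\ln k\cdot\log_2\ln k+O(\ln k)$. This proves the
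first assertion.

For the second one, runs suffice. If $\mu<\infty$, Lemma~1 applies with all $Q_y$ equal to
the law $Q$ of $\{0,\dots,\zeta-1\}$. We call the resulting $X$ the {\em run sequence\/}
of $G$. In~\eqref{R}, put $f_i:=f(\{1-i,\dots,0\})$ and $h_j:=h(\{m,\dots,m+j-1\})$. Then
\begin{equation}
\begin{gathered}
\int f(F^-)h(F^+)\,\nu_Q(dF)=\sum_{i,j\ge1}g_{i+j+m-1}f_ih_j,\\
\|f\|^2\ge\sum_{i\ge1}\og_if_i^2,\qquad \|h\|^2\ge\sum_{j\ge1}\og_jh_j^2.
\end{gathered}
\label{run}
\end{equation}

Define $G$ by
\[
\og_k:=k^{-\gamma(k)},\qquad \gamma(x):=\log_2\bigl(\ell(x)\ln^3\ell(x)\bigr),\qquad
\ell(x):=\ln(x+15).
\]
The function $\gamma$ is positive and increasing on $[1,\infty)$, and
$\gamma(x)\sim\log_2\ln x$. The derivative of $\gamma(x)\ln x$ is $O(\gamma(x)/x)$, whence
$g_s/\og_s\le c_1\gamma(s)/s$ for a constant $c_1$. For $s=i+j+m-1$ we have
$\og_i\ge i^{-\gamma(s)}$, $\og_j\ge j^{-\gamma(s)}$ and $\sqrt{ij}\le s/2$. Therefore
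\[
\frac{g_s}{\sqrt{\og_i\og_j}}\le\frac{g_s}{\og_s}\Bigl(\frac{\sqrt{ij}}s\Bigr)^{\gamma(s)}
\le\frac{c_1\gamma(s)2^{-\gamma(s)}}s
\le\frac{c_2}{(i+j-1)\,\ell(m)\ln^2\ell(m)}.
\]
By~\eqref{RB}, \eqref{Hi} and~\eqref{run}, the run sequence of $G$ has
$\rho(m)\le\pi c_2/(\ell(m)\ln^2\ell(m))$, and so it satisfies~\eqref{Ib}.
\hfill$\square$

\medskip
{\em Proof of Theorem~3.} Necessity in (a) and (b) follows from~\eqref{N1}, since
$\sigma_m$ decays polynomially or exponentially whenever $\rho(m)$ does. For sufficiency,
note that $\mu<\infty$ by~\eqref{mu}. We will show that the run sequence of $G$ has
\begin{equation}
\rho(m)\le4\sqrt{\Delta_m}.
\label{Sch}
\end{equation}
Below, only indices with $\og_i,\og_j>0$ and terms with $g_s>0$ are retained. From
$g_s/\sqrt{\og_s}\le2(\sqrt{\og_s}-\sqrt{\og_{s+1}})$ we get
$\sum_{s\ge l}g_s/\sqrt{\og_s}\le2\sqrt{\og_l}$. Let $s=i+j+m-1$. If $j\le i$, then
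$\og_s\le\Delta_m\og_j$. If $j>i$, then $\og_s\le\og_j$ and $s\ge2i+m$. Hence
\[
\sum_j\frac{g_{i+j+m-1}}{\sqrt{\og_j}}
\le\sqrt{\Delta_m}\sum_{s\ge i}\frac{g_s}{\sqrt{\og_s}}
+\sum_{s\ge2i+m}\frac{g_s}{\sqrt{\og_s}}\le4\sqrt{\Delta_m\og_i}.
\]
Now apply Schur's test. By the Cauchy--Schwarz inequality, the square of the double sum
in~\eqref{run} is at most
\[
\Bigl(\sum_{i,j}g_{i+j+m-1}\sqrt{\og_i/\og_j}\,f_i^2\Bigr)
\Bigl(\sum_{i,j}g_{i+j+m-1}\sqrt{\og_j/\og_i}\,h_j^2\Bigr)
\le16\Delta_m\|f\|^2\|h\|^2,
\]
and~\eqref{Sch} follows from~\eqref{RB}.

We turn to (c) and (d). Let $X$ realize $G$, and let $S$ be as in~\eqref{Lim}, a relation
that did not use~\eqref{Ib}. Suppose that $S\ge k+m$ and the $k$th exceedance in $[1,nt]$
occurs at time $s$. Then there is an exceedance in $[s+m,\,s+m+\lfloor nt\rfloor)$, an
event of probability $\pr(S\ge1)$. Summing over $s$, we obtain
\[
\pr(S\ge k+m)\le\pr(S\ge k)\,
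\min\bigl\{\pr(S\ge1)+\varphi(m),\ (1+\psi(m))\pr(S\ge1)\bigr\}.
\]
By~\eqref{Lim}, $\og_{k+m}\le\varphi(m)\og_k$ for all $k$, that is, $\varphi(m)\ge d_m$.
Similarly, $\og_{1+m}=0$ whenever $\psi(m)<\infty$. This proves necessity in (c) and (d).
If $G$ is supported in $[1,m]$, its run sequence has $\beta(m)=0$ by~\eqref{RB}, hence
$\psi(m)=0$. This settles~(d).

Finally, let $d_m\to0$, so that $\mu<\infty$. We modify the regenerative sequence
of~\cite{BN}. Take $\varepsilon\in(0,1)$ and $y_0:=\ln(\mu/\varepsilon)$. Let the heights
$Y_i$ of the cycles be standard exponential and let $\zeta_i\sim G$, all these variables
being independent. The $i$th cycle has length $\tau_i:=1$ if $Y_i\le y_0$, and
$\tau_i:=\zeta_i$ otherwise. Let $Z_k$ be the pair formed by the height and the age of the
cycle covering time $k$, the age being $1$ at its first step. This is a Markov chain, with
transition kernel $P$, say, and invariant law
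\[
\Lambda(dy,j)=\frac{e^{-y}\,\pr(\tau_1\ge j\,|\,Y_1=y)}{\exn\tau_1}\,dy .
\]
Let $X$ be the first component of its stationary version.

Denote by $\Lambda_0$ the law of $(Y_1,1)$ given $Y_1\le y_0$. At any fixed time after a
regeneration, the current height exceeds $y_0$ with probability at most
$\sum_je^{-y_0}\og_j=\varepsilon$. Given that it does not, the state has law $\Lambda_0$.
The same is true under $\Lambda$. Also, whatever the state $z$ at time $0$, the current
cycle covers time $m$ with probability at most $d_m$. Thus
\[
P^m(z,\cdot)\ge(1-d_m)(1-\varepsilon)\Lambda_0,\qquad \Lambda\ge(1-\varepsilon)\Lambda_0 ,
\]
and by the Markov property
\[
\varphi(m)\le\sup_z\sup_B|P^m(z,B)-\Lambda(B)|\le d_m+\varepsilon .
\]
For an $m$ with $d_m<1$, the lower bound on $P^m$ is Doeblin's condition, so the double
supremum decays exponentially.

To see that $X$ realizes $G$, take $u_n=\ln n$ and number the cycles beginning after time
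$0$ by $i=1,2,\dots$ The cycle covering time $0$ has height above $u_n$ with vanishing
probability. The processes $\sum_i\zeta_i\mathbf{1}\{Y_i>u_n\}\delta_{i/n}$ converge to
the compound Poisson process with rate one and compounding law $G$. By the strong law of
large numbers, both ends of the $i$th cycle lie at $i\,\exn\tau_1+o(n)$, uniformly in
$i\le Tn$ for each $T$. So $N_n$ converges to the compound Poisson process with rate
$1/\exn\tau_1$ and compounding law~$G$. \hfill$\square$

\medskip\noindent{\bf Remark~1} Realizability depends on the regularity of the tail of
$G$ as well as on its size. If $G$ is carried by the squares, with $g_{l^2}$ proportional
to $e^{-l^2}$, then $d_m\equiv1$ and $\Delta_m=O(e^{-m})$. This law occurs under
exponential $\rho$-mixing, but not under $\varphi$-mixing. If the support of $G$ is an
infinite set of powers of~$3$, then $\Delta_m\equiv1$ (take $k=3^l+1$ with $l$ large).
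By~\eqref{N1}, such a law is incompatible with~\eqref{Ib}, however light its tail. We do
not have an exact description of the laws that occur under~\eqref{Ib} alone. Lemma~3 gives
necessary conditions, and~\eqref{Sch} shows that $\sum\sqrt{\Delta_m}/m<\infty$ is
sufficient.

\medskip\noindent{\bf Remark~2} The distribution function~\eqref{marg} is continuous and
strictly increasing on $(0,\infty)$. A strictly increasing transformation of $X$ and of
the levels therefore gives the sequence in Theorem~1 any prescribed continuous marginal
law, without changing $N_n$ or the mixing coefficients.

\medskip\noindent{\bf Remark~3} For the sequence constructed in the proof of Theorem~1 we
have $\mathbb{E}_y|C|\le\mu$, so that $\mathbb{E}_y|C|\to\mu$ by Fatou's lemma. Hence
$u\,\pr(X_0>u)\to\mu$ as $u\to\infty$ by~\eqref{marg}, whereas Lemma~1 implies
$\pr(\max_{1\le k\le n}X_k\le nx)\to e^{-1/x}$ for $x>0$. The extremal index of the
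sequence is thus $1/\mu$. Consequently, under condition~(ii), every value in $[0,1]$,
including zero, is the extremal index of a stationary sequence with $\rho(m)\le r_m$ and
$\beta(m)\le b_m$ for all~$m$.

\end{document}
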